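# Solving Lexicographic Inverse Network Flow Problems to High Accuracy in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an inverse optimization problem, one changes the data as little as possible so that a prescribed solution becomes optimal. The minimax version controls only the largest weighted change. The lexicographic version minimizes the largest change, then the second largest, and so on, and has a unique answer. For minimum cost flows on $n$ nodes and $m$ arcs with unit weights, the best bound we know of is $O(nm+n^2\log n)$, which dates from 1991.

We give a deterministic algorithm for the lexicographic inverse minimum cost flow, shortest path, assignment and minimum cut problems. Suppose that the data are integers bounded by $C$ and that the ratio of the weights is polynomial in $m$. In $m^{1+o(1)}\log(C/\varepsilon)$ arithmetic operations, the algorithm finds data that make the prescribed solution exactly optimal and lie within $\varepsilon$ of the lexicographic optimum in every coordinate. Under the same assumptions, we obtain the same accuracy and time for minimum balancing, lexicographically minimal Lipschitz extension, strict isotonic regression, and the nucleolus of an assignment game. The algorithm uses known dynamic data structures for minimum ratio cycles and cuts, and treats all levels of the objective in one potential reduction process.

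## 1. INTRODUCTION

Let $x^0$ be a feasible solution of an optimization problem with cost vector $c$. A vector $d$ is *inverse feasible* if $x^0$ is optimal for the costs $d$. Given weights $w_e>0$, list the numbers $w_e|d_e-c_e|$ in nonincreasing order. The *minimax inverse problem* asks for an inverse feasible $d$ that minimizes the first entry of this list. The *lexicographic inverse problem* asks for the inverse feasible vector $d^*$ whose whole list is lexicographically smallest. In approximation theory, such a vector is called a strict approximation (Rice [1962]).

Inverse network problems go back to Burton and Toint [1992] and are surveyed by Heuberger [2004]. Our starting point is the paper of Ahuja and Orlin [1998]. They reduce the minimax inverse minimum cost flow problem to a minimum mean or minimum ratio cycle problem, and solve the minimax inverse minimum cut problem by binary search. Bérczi, Mendoza-Cadena and Varga [2023] treat minimax objectives for general combinatorial problems.

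A minimax objective determines the changes only on the critical cycles or cuts. It allows every other arc to be changed by the full minimax amount, needed or not. The lexicographic objective removes this arbitrariness. We ask whether it costs substantially more to compute.

The usual method solves a minimax problem, fixes the critical arcs, and starts again. It can take $\Omega(n)$ rounds, so even a linear-time minimax algorithm would leave a quadratic bound. For minimum cost flows with unit weights, these rounds solve the *minimum balance problem* of Schneider and Schneider [1991], for which Young, Tarjan and Orlin [1991] obtained the bound $O(nm+n^2\log n)$. Orlin and Végh [2021] balance to within a constant factor in $O(m\sqrt n\log n)$ time. Similar sequences of rounds occur in learning, statistics and game theory; see Table 1. For none of these problems do we know an earlier subquadratic high-accuracy algorithm on general sparse networks.

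Throughout, networks have $n$ nodes and $m$ arcs, with no loops or isolated nodes. Parallel arcs are allowed. The data to be changed are integers of absolute value at most $C$, where $C\ge2$. The weights satisfy

$$1\le w_e\le W,\qquad W=m^{O(1)}. \tag{1.1}$$

Running times count arithmetic operations, roundings and comparisons.

**Theorem 1.** *Assume (1.1), and let $0<\varepsilon\le1$. For the lexicographic inverse minimum cost flow, shortest path, assignment and minimum $s$-$t$ cut problems with integer data, a deterministic algorithm finds an inverse feasible vector $d$ with $\|d-d^*\|_\infty\le\varepsilon$ in $m^{1+o(1)}\log(C/\varepsilon)$ time.*

For shortest paths, inverse feasibility includes the absence of negative cycles. For cuts, the data to be changed are the capacities, which must remain nonnegative.

| Problem | Earlier exact method or bound |
|---|---|
| Lexicographic inverse minimum cost flow, shortest path and assignment | $O(nm+n^2\log n)$ for unit weights, by minimum balancing |
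| Lexicographic inverse minimum cut | $O(m)$ successive minimax problems |
| Minimum balancing | $O(nm+n^2\log n)$; Young, Tarjan and Orlin [1991] |
| Lexicographically minimal Lipschitz extension | $O(nm+n^2\log n)$ expected; Kyng, Rao, Sachdeva and Spielman [2015] |
| Strict isotonic regression | $O(nm)$ expected; Kyng, Rao and Sachdeva [2015]; see also Stout [2012] |
| Nucleolus of an assignment game | $O(n^4)$; Solymosi and Raghavan [1994] |

Table 1. Problems solved here to coordinatewise accuracy $\varepsilon$ in $m^{1+o(1)}\log(C/\varepsilon)$ time, for integer data and weights satisfying (1.1).

Unlike the methods in the table, ours is approximate, and it is not strongly polynomial. An exact answer written as fractions can require $\Omega(n^2)$ bits even when $m=O(n)$; see Section 4.

The algorithm raises a common level and freezes each arc when that arc can rise no further, as in progressive filling (Bertsekas and Gallager [1992]). Two facts make this fast. First, if we maintain only a dual vector, then raising the level and improving the dual vector both *decrease* the same potential function. Its total range is $O(m\log m)$, however many levels there are. Second, the errors made by freezing arcs approximately do not compound from level to level.

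We take the use of minimum ratio steps with lazily updated lengths from Chen et al. [2022]. Van den Brand, Liu and Sidford [2023], Chen et al. [2024] and van den Brand et al. [2024] continued one interior point run through a monotone sequence of network updates, in order to detect when a single threshold is crossed. We use the data structures of the last two papers without change. Our error bound uses conformal decomposition in the manner of the proximity theorems of Hochbaum and Shanthikumar [1990].

## 2. PRELIMINARIES

Consider a directed graph with arc set $E$, where $|E|=m$. A *tension* is a vector of the form $y_{ij}=\pi_j-\pi_i$. The tensions and the circulations are orthogonal complements in $\mathbb R^E$. Let $L$ be either one of these spaces, and let $K$ be the other.

A nonempty set $B\subseteq E$ is *blocking* if its incidence vector lies in $K$. Blocking sets are disjoint unions of directed cycles when $L$ is the tension space, and of directed cuts when $L$ is the circulation space. We write $r(B)=\sum_{e\in B}r_e$. Thus $y(B)=0$ for every $y\in L$ and every blocking set $B$. The next two facts are classical; see Rockafellar [1984].

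**Property 1.** *Every $y\in L$ is a sum of at most $m$ terms $\alpha v$, where $\alpha>0$, $v\in L\cap\{0,\pm1\}^E$, and each nonzero $v_e$ has the sign of $y_e$. The same holds in $K$.*

**Property 2.** *There is a $y\in L$ with $r+y\ge0$ if and only if $r(B)\ge0$ for every blocking set $B$. An arc that lies in no blocking set lies in the support of a nonnegative vector of $L$.*

Finding such a $y$ is a shortest path problem or a feasible flow problem. The deterministic minimum cost flow algorithm of van den Brand et al. [2023] therefore gives the following.

**Property 3.** *If $r$ is integral and $\|r\|_\infty=m^{O(1)}$, then an integral $y\in L$ with $r+y\ge0$ can be found, when one exists, in $m^{1+o(1)}$ time.*

Our last tool is the dynamic minimum ratio cycle structure of Chen et al. [2024] when $K$ is the circulation space, and the dynamic minimum ratio cut structure of van den Brand et al. [2024] when $K$ is the tension space. We state both in one notation.

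**Property 4.** *There are a number $\kappa=m^{-o(1)}$, with $0<\kappa\le1$, and a deterministic data structure as follows. Put $\rho=\kappa/10$. The structure stores a vector $f\in K$, gradients $g_e$ and lengths $\ell_e>0$, and supports two operations.*

- *$\mathrm{Update}(e)$ reads $f_e$ and assigns new values to $g_e$ and $\ell_e$. Let $\bar f_e$ denote the value last read.*
- *$\mathrm{Step}$ either certifies that*

$$g\cdot\Delta\ge-\tfrac12\sum_e\ell_e|\Delta_e|\quad\text{for all }\Delta\in K, \tag{2.1}$$

*or makes a **move**, which adds to $f$ a vector $\Delta\in K$ with*

$$\sum_e\ell_e|\Delta_e|\le\rho,\qquad g\cdot\Delta\le-\kappa\rho. \tag{2.2}$$

*After a move, the structure reports a set of arcs that includes every $e$ with $\ell_e|f_e-\bar f_e|>\rho$.*

*Suppose that reported arcs are updated at once, and that all $\ell_e$ and $|g_e|$ lie between $m^{-O(1)}$ and $m^{O(1)}$. Then initialization and $T$ operations take $(m+T)m^{o(1)}$ time. The total number of reported arcs is at most $m^{o(1)}$ times the number of moves.*

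In both papers, the structure maintains an $m^{o(1)}$-approximate minimizer of $g\cdot\Delta/\sum_e\ell_e|\Delta_e|$. Step compares its ratio with $-\kappa$ and, if the ratio is small enough, adds a scaled copy to $f$ implicitly. The cut structure stores gradients at nodes, so a change in $g_e$ is entered as two opposite changes at the ends of $e$.

### A common formulation

Partition $E$ into *soft* and *hard* arcs, and let $b\in\mathbb R^E$. A vector $y\in L$ is *feasible* if $b_e+y_e\ge0$ on every hard arc. The *level* of a soft arc is

$$z_e(y)=w_e(b_e+y_e).$$

The *lexicographic network problem* asks for a feasible $y$ whose levels, listed in nondecreasing order, are lexicographically largest.

A feasible instance has an optimal solution if and only if every soft arc lies in a blocking set. Necessity follows from Property 2. For sufficiency, a lower bound on all levels then implies an upper bound on each, so we are optimizing over a polytope of level vectors.

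If two different vectors have the same sorted list, their midpoint has a better list. To see this, consider the first value in the list that the two vectors take on different sets of coordinates. Hence the optimal levels are unique. The same argument applies to the weighted absolute changes in an inverse problem, since the inverse feasible vectors form a polyhedron. Averaging also rules out changes of opposite signs, so $d^*$ is unique.

The following lemma controls the error of approximate freezing. One should think of $\lambda_e$ as the level at which arc $e$ is frozen.

**Lemma 1.** *Suppose that an optimal solution exists. Let $0\le\gamma\le\eta$, and let a number $\lambda_e$ be given for each soft arc. For a soft arc $e$, let $Q_e$ be the set of $y'\in L$ with*

$$z_a(y')\ge\min\{\lambda_a,\lambda_e\}\ \text{ for soft }a,\qquad b_a+y'_a\ge-\gamma\ \text{ for hard }a.$$

*Let $y\in L$ satisfy the following conditions:*

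*(i) $z_a(y)\ge\lambda_a$ for soft $a$, and $b_a+y_a\ge-\gamma$ for hard $a$;*

*(ii) $y'_e\le y_e+\eta$ for every soft $e$ and every $y'\in Q_e$.*

*Then some optimal solution is within $m\eta$ of $y$ in every coordinate.*

**Proof.** Let $y^*$ be optimal, and write $y^*-y=\sum_k\alpha_kv^k$ as in Property 1. Call a term *large* if $\alpha_k>\eta$. We claim that a large term $\alpha v$ vanishes on the soft arcs.

Let $U$ and $V$ be the sets of soft arcs on which $v$ equals $1$ and $-1$, respectively. Suppose that they are not both empty. Note that $y+\alpha v$ lies coordinatewise between $y$ and $y^*$.

First suppose that some $e\in U$ has $\lambda_e\le z_a(y^*)$ for all $a\in V$. Then $y+\alpha v\in Q_e$. Indeed, the constraints on arcs with $v_a\ge0$ follow from (i), and on the other arcs $y_a+\alpha v_a\ge y^*_a$. Since $\alpha>\eta$, this contradicts (ii).

Otherwise $V$ is nonempty. Choose $a\in V$ with $z_a(y^*)$ smallest. Then

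$$z_a(y^*)<\lambda_e\le z_e(y)<z_e(y^*)\quad\text{for all }e\in U.$$

A hard arc $h$ with $v_h=1$ has $b_h+y^*_h\ge-\gamma+\alpha>0$. So $y^*-tv$ is feasible for small $t>0$. Passing to this vector raises the level of $a$ and lowers only strictly higher levels. This contradicts optimality and proves the claim.

Now put $\hat y=y+\sum_k\min\{\alpha_k,\eta\}v^k$. It agrees with $y^*$ on all arcs that no large term uses, including all soft arcs. If a large term is positive on a hard arc $h$, then $b_h+\hat y_h\ge-\gamma+\eta\ge0$. If a large term is negative on $h$, then $\hat y_h\ge y^*_h$. Thus $\hat y$ is optimal, and $\|\hat y-y\|_\infty\le m\eta$. ♦

**Lemma 2.** *If $\|b\|_\infty\le C$ and an optimal solution exists, then some optimal solution satisfies $\|y\|_\infty\le2m^2WC$.*

**Proof.** Take $y=0$, $\gamma=C$, and $\lambda_e=-WC$ for all soft $e$. Condition (i) holds. Every coordinate of a vector $y'\in Q_e$ is at least $-2WC$, and $y'$ sums to zero on a blocking set containing $e$. Hence (ii) holds with $\eta=2mWC$. ♦

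## 3. THE LEXICOGRAPHIC NETWORK PROBLEM

This section proves the theorem from which all our other results follow.

**Theorem 2.** *Consider a lexicographic network problem, over tensions or circulations, that has an optimal solution. Suppose that $b$ is integral, $\|b\|_\infty\le C$, the weights satisfy (1.1), and $0<\varepsilon\le1$. A deterministic algorithm finds, in $m^{1+o(1)}\log(C/\varepsilon)$ time, a feasible vector within $\varepsilon$ of an optimal solution in every coordinate.*

The algorithm works in phases. A phase receives a vector $y^0\in L$ within $\delta$ of an optimal solution, and returns one within $\delta/2$ of an optimal solution. Replace the variable by $y^0+\delta y$, and replace $b$ by $(b+y^0)/\delta$. Some optimal solution now has $\|y\|_\infty\le1$, and the task is to reach accuracy $1/2$.

### Reducing the data

For every arc $e$, add two hard arcs $e'$ and $e''$ such that $y_{e'}=y_e$ and $y_{e''}=-y_e$ throughout $L$. Place them in parallel with $e$ for tensions, and in series with $e$ for circulations. Set $b_{e'}=b_{e''}=1$.

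These arcs impose $\|y\|_\infty\le1$. The optimal solutions of the new instance are therefore the old optimal solutions in this box. On hard arcs, replace $b_e$ by $\min\{b_e,1\}$, which does not change the feasible set. Feasibility gives $b_e\ge-1$ on these arcs.

From here to the end of the phase, $m$ denotes the tripled number of arcs. Each pair $\{e,e''\}$ is blocking. The positive vector $f^0$ with entries $1,1,2$ on each triple $e,e',e''$ belongs to $K$.

Next, sort the numbers $\beta_e=w_eb_e$ of the soft arcs, and split them into groups at every gap larger than $3W$. Translate the groups so that these gaps become exactly $3W$ and the smallest number becomes zero. Redefine $b_e=\beta_e/w_e$.

A feasible vector has $|z_e(y)-\beta_e|\le W$. Both before and after the translation, its sorted list of levels is thus the concatenation of the sorted lists of the groups. Each group is shifted by a constant, so all lexicographic comparisons are preserved. We now have

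$$0\le b_e\le mW\ \text{ on soft arcs},\qquad |b_e|\le1\ \text{ on hard arcs}. \tag{3.1}$$

### Raising the level

Put $M=(m+2)W$ and $\theta=1/M$. Let $\gamma$ be the largest number of the form $2^{-k}$, $k\ge0$, for which

$$4mD\gamma\le1,\qquad\text{where } D=m\bigl(3+\ln(8mM/\gamma)\bigr). \tag{3.2}$$

By (1.1), we have $1/\gamma=m^{O(1)}$ and $D=O(m\log m)$.

The algorithm keeps a nondecreasing level $\lambda$. Each soft arc is *active* until it is *frozen*, and $\lambda_e$ records the value of $\lambda$ at that moment. Define, implicitly,

$$r_e=\begin{cases}b_e-\lambda/w_e&\text{if $e$ is active},\\ b_e-\lambda_e/w_e&\text{if $e$ is frozen},\\ b_e+\gamma&\text{if $e$ is hard}.\end{cases} \tag{3.3}$$

The system $r+y\ge0$ expresses the current requirements on $y$. We do not maintain a solution of it. Instead we maintain a positive vector $f\in K$, and measure progress by

$$\Psi=r\cdot f+\sum_e\Bigl(\frac{\theta}{f_e}-\ln f_e\Bigr). \tag{3.4}$$

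With $\varphi(t)=1/t+\theta/t^2$, we have $\partial\Psi/\partial f_e=r_e-\varphi(f_e)$.

To *refresh* an arc $e$ means to do the following.

1. Using Update, read $\bar f_e=f_e$ and set $\ell_e=\varphi(\bar f_e)$. Set $g_e$ to a nonzero integer multiple of $\rho\ell_e$ nearest to $r_e-\ell_e$.
2. If $e$ is active and $\ell_e\le\gamma$, freeze it.
3. If $e$ is still active, give it the *deadline* $\lambda+\rho w_e\ell_e$.

The main procedure is as follows.

> Set $\lambda=-2W$ and $f=\theta f^0$. Make all soft arcs active, and refresh every arc.
>
> While some arc is active, call Step.
>
> - If Step makes a move, refresh all reported arcs.
> - If Step certifies (2.1), make an **advance**: choose an active arc with the earliest deadline, raise $\lambda$ to that deadline, and refresh that arc.

### Analysis

The main invariant is

$$r(B)\ge\gamma/4\quad\text{for every blocking set }B. \tag{3.5}$$

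It holds initially. Indeed, if $y$ is feasible, then $r_e+y_e\ge1$ on soft arcs and $r_e+y_e\ge\gamma$ on hard arcs, while $y(B)=0$.

The entries of $r$ never increase, and they start at most $M$. The initial potential $\Psi_0$ is therefore at most $m(3+\ln M)$.

**Lemma 3.** *If $f>0$, $\Psi\le\Psi_0$ and (3.5) holds, then*

$$\Psi_0-\Psi\le D,\qquad r\cdot f\le2D,\qquad \theta/D\le f_e\le8D/\gamma,\qquad |r_e|\le M.$$

**Proof.** Let $F=\max_ef_e$. By Property 1, $f$ is a nonnegative combination of incidence vectors of blocking sets, with coefficients summing to at least $F$. Hence $r\cdot f\ge\gamma F/4$. Using $\ln t\le t$, we get

$$\sum_e\ln f_e\le m\ln F\le m\ln\frac{8m}{\gamma}+\frac{\gamma F}{8}\le m\ln\frac{8m}{\gamma}+\frac{r\cdot f}{2}.$$

Substitution in (3.4) gives

$$(\Psi_0-\Psi)+\frac{r\cdot f}{2}+\sum_e\frac{\theta}{f_e}\le\Psi_0+m\ln\frac{8m}{\gamma}\le D.$$

All terms on the left are nonnegative. Together with $r\cdot f\ge\gamma F/4$, this proves the first three assertions. For a soft arc $e$, applying (3.5) to $\{e,e''\}$ gives $r_e\ge-2$. Hard arcs have $r_e\ge-1$. The last assertion follows. ♦

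**Lemma 4.** *After initialization and after every iteration, $f>0$, (3.5) holds, and*

$$\ell_e|f_e-\bar f_e|\le\rho,\qquad |g_e-(r_e-\ell_e)|\le2\rho\ell_e\qquad\text{for all }e. \tag{3.6}$$

*Each move lowers $\Psi$ by at least $5\rho^2$, and no advance raises it.*

**Proof.** We use induction on the iterations. By Lemma 3, the induction hypothesis keeps all lengths and gradients in the range required by Property 4.

The first inequality in (3.6) is maintained by refreshing the reported arcs. For the second, the rounding error at a refresh is at most $\rho\ell_e$. The level never passes the deadline of an active arc, so $r_e$ changes by at most $\rho\ell_e$ before the next refresh.

Consider a move from $f$ to $f+\Delta$, and let $\tilde f$ be any point on this segment. By (2.2) and (3.6),

$$|\tilde f_e-\bar f_e|\le2\rho/\ell_e.$$

Since $1/\ell_e\le\bar f_e$ and $\rho\le1/10$, the point $\tilde f$ is positive. Moreover,

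$$0<\Bigl(\frac1\varphi\Bigr)'(t)=\frac{t^{-2}+2\theta t^{-3}}{(t^{-1}+\theta t^{-2})^2}\le1\qquad(t>0).$$

It follows that $|1/\varphi(\tilde f_e)-1/\ell_e|\le2\rho/\ell_e$, and hence $|\varphi(\tilde f_e)-\ell_e|\le3\rho\ell_e$. So $\partial\Psi/\partial f_e$ differs from $g_e$ by at most $5\rho\ell_e$ along the whole segment. The change in $\Psi$ is at most

$$g\cdot\Delta+5\rho\sum_e\ell_e|\Delta_e|\le-\kappa\rho+5\rho^2=-5\rho^2.$$

A move does not change $r$, so it preserves (3.5).

Now consider an advance. It lowers entries of $r$ and leaves $f$ fixed, so it does not raise $\Psi$. Let $B$ be a blocking set. If $B$ has no active arc, then $r(B)$ does not change. Otherwise $\ell(B)>\gamma$. Applying (2.1) to the incidence vector of $B$ gives $g(B)\ge-\ell(B)/2$. The second inequality in (3.6) remains valid up to and including the earliest deadline. At the new level we therefore have

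$$r(B)\ge g(B)+(1-2\rho)\ell(B)\ge(\tfrac12-2\rho)\ell(B)\ge\gamma/4.$$

Finally, refreshing and freezing change neither $r$ nor $f$. ♦

**Lemma 5.** *The procedure freezes all soft arcs in $m^{1+o(1)}$ time.*

**Proof.** By Lemmas 3 and 4, the total decrease of $\Psi$ is at most $D$. Thus there are at most $D/(5\rho^2)$ moves.

During an advance, attribute to each active arc $e$ the decrease of its term $r_ef_e$. Suppose that $e$ is the arc chosen in some advance. Between its previous refresh and the end of this advance, $r_e$ has fallen by exactly $\rho\ell_e$. During every advance in this period,

$$f_e\ge\bar f_e-\rho/\ell_e\ge(1-\rho)/\ell_e.$$

So a decrease of at least $\rho/2$ has been attributed to $e$ in this period. The periods belonging to one arc are disjoint. Hence there are at most $2D/\rho$ advances.

Both counts are $m^{1+o(1)}$. By Property 4, so are the number of refreshes and the time spent in the data structure. A heap maintains the deadlines, and $r_e$ is evaluated only when $e$ is refreshed. ♦

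To finish the phase, let $\sigma$ be the largest power of two not exceeding $\gamma/(4m)$. Round the final vector $r$ down to integer multiples of $\sigma$. By (3.5), the rounded vector has a nonnegative sum on every blocking set. Properties 2 and 3, applied after division by $\sigma$, give a vector $y\in L$ with $r+y\ge0$ whose entries are multiples of $\sigma$.

**Lemma 6.** *This vector $y$ is within $1/2$ of an optimal solution.*

**Proof.** We apply Lemma 1 with $\eta=2D\gamma$. Condition (i) is the inequality $r+y\ge0$.

For (ii), fix a soft arc $e$, and let $r'$ and $f'$ be the vectors at the moment when $e$ was frozen. Since $\lambda$ never decreases,

$$r'_a=b_a-\min\{\lambda_a,\lambda_e\}/w_a\quad\text{for every soft arc }a.$$

Thus $Q_e=\{y'\in L:r'+y'\ge0\}$. The freezing rule gives $f'_e\ge1/\varphi(f'_e)\ge1/\gamma$. For $y'\in Q_e$, the orthogonality of $K$ and $L$ and Lemma 3 yield

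$$f'_e(r'_e+y'_e)\le f'\cdot(r'+y')=f'\cdot r'\le2D.$$

Since $r'_e=r_e\ge-y_e$, we conclude that $y'_e\le y_e+2D\gamma$. Lemma 1 and (3.2) bound the distance to an optimal solution by $2mD\gamma\le1/2$. ♦

**Proof of Theorem 2.** Start with $y^0=0$, and let $\delta$ be the least power of two that is at least the bound in Lemma 2. Each phase replaces $y^0$ by $y^0+\delta y$ and then halves $\delta$. Stop when $\delta\le\varepsilon/2$. There are $O(\log(mC/\varepsilon))$ phases, each taking $m^{1+o(1)}$ time.

It remains to satisfy the hard constraints exactly. Rescale about the final $y^0$ and add the box arcs once more. The resulting instance is feasible. The number $\sigma$ is the same in all phases, so the entries of $y^0$ are multiples of $\sigma\delta$. As the original $b$ is integral, the new values $b_e$ on hard arcs are multiples of $\sigma$ in $[-1,1]$.

Use these values as $r_e$ on hard arcs, put $r_e=1$ on soft arcs, and apply Property 3 after division by $\sigma$. In the original scale, this gives a feasible vector within $\delta$ of $y^0$, and hence within $\varepsilon$ of an optimal solution. ♦

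## 4. THE LEXICOGRAPHIC INVERSE MINIMUM COST FLOW PROBLEM

We now apply Theorem 2 with $L$ a tension space. The passage from potentials to costs is the one used by Ahuja and Orlin [1998]; only the choice of potentials differs.

Let $x^0$ be a feasible flow in a network with positive, possibly infinite, capacities $u$. An arc $e=(i,j)$ has a forward residual copy $(i,j)$ of cost $c_e$ if $x^0_e<u_e$. It has a reverse residual copy $(j,i)$ of cost $-c_e$ if $x^0_e>0$. A cost vector is inverse feasible exactly when it gives the residual network no negative cycle. Arcs joining different strong components of this network lie on no directed cycle. We leave their costs unchanged and delete them.

Make each remaining residual arc $a$ soft. Let $b_a$ be its cost, and give it the weight of its original arc. Every arc lies on a directed cycle, so this lexicographic network problem has an optimal solution $y^*$. For a tension $y$, define

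$$d_e(y)=\begin{cases}c_e+|b_a+y_a|&\text{if $e$ has a forward copy $a$ with }b_a+y_a<0,\\ c_e-|b_a+y_a|&\text{if $e$ has a reverse copy $a$ with }b_a+y_a<0,\\ c_e&\text{otherwise}.\end{cases} \tag{4.1}$$

When both copies exist, their values $b_a+y_a$ are opposite. The cases are therefore exclusive.

**Lemma 7.** *Every vector $d(y)$ is inverse feasible, and $d(y^*)=d^*$.*

**Proof.** Under the costs $d(y)$, all residual costs become nonnegative when $y$ is added. So there is no negative cycle.

Conversely, let $d$ be inverse feasible. By Property 2, some tension $y$ makes all its residual costs nonnegative. For this $y$, formula (4.1) makes the smallest change on each arc that achieves nonnegativity. Hence $|d_e(y)-c_e|\le|d_e-c_e|$ for all $e$, and it suffices to compare vectors of the form $d(y)$.

The nonzero numbers $w_e|d_e(y)-c_e|$ are exactly the absolute values of the negative levels of $y$, with multiplicity. If one sorted list is lexicographically at least as large as another, this remains true when every entry $z$ is replaced by $\min\{z,0\}$. Thus $y^*$ gives the best list of changes. ♦

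Formula (4.1) implies $\|d(y)-d(y^*)\|_\infty\le\|y-y^*\|_\infty$. One application of Theorem 2 therefore proves Theorem 1 for minimum cost flows, in $m^{1+o(1)}\log(C/\varepsilon)$ time. The shortest path and assignment problems are uncapacitated special cases.

### The size of the exact solution

Take nodes $0,1,\dots,k$. Include an arc $(0,1)$ of cost $1$, arcs $(i,0)$ of cost $0$ for $1\le i\le k$, and arcs $(i,i+1)$ of cost $0$ for $1\le i<k$. Use unit weights, and let $x^0$ lie strictly between its bounds on every arc.

The inverse feasible vectors are then the tensions. With $\pi_0=0$, the changes are $|1-\pi_1|$, $|\pi_i|$ and $|\pi_i-\pi_{i+1}|$. The first level forces $\pi_1=1/2$, the next forces $\pi_2=1/4$, and in general $\pi_i=2^{-i}$. So there are $k$ distinct levels of change, and the denominators of $d^*$ have $\Omega(k^2)$ bits in total.

## 5. THE LEXICOGRAPHIC INVERSE MINIMUM CUT PROBLEM

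Here we apply Theorem 2 with $L$ a circulation space. We are given capacities $u\ge0$ and an $s$-$t$ cut with forward arc set $A^0$. The changes are $w_e|d_e-u_e|$.

Following Ahuja and Orlin [1998], delete the backward arcs of the cut and leave their capacities unchanged. By the max-flow min-cut theorem, a vector $d\ge0$ is inverse feasible exactly when the remaining network has an $s$-$t$ flow $x$ with $0\le x\le d$ and $x_e=d_e$ on $A^0$. For a given flow $x\ge0$, the smallest changes on all arcs are attained by

$$d_e(x)=\begin{cases}x_e&\text{if }e\in A^0,\\ \max\{u_e,x_e\}&\text{otherwise}.\end{cases} \tag{5.1}$$

Identify $s$ with $t$, so that flows become circulations. Replace each arc $e$ by the following arcs in series:

- a hard arc in the direction of $e$, with $b=0$;
- a soft arc in the opposite direction, with $b=u_e$ and weight $w_e$;
- if $e\in A^0$, a soft arc in the direction of $e$, with $b=-u_e$ and weight $w_e$.

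The feasible circulations of this graph correspond to the flows $x\ge0$. The levels belonging to $e$ are $w_e(u_e-x_e)$ and, if $e\in A^0$, also $w_e(x_e-u_e)$.

The zero flow is feasible. Each soft arc forms a blocking set with an oppositely directed arc of the same series. Hence an optimal flow $x^*$ exists. The nonzero weighted changes in (5.1) are again the absolute values of the negative levels. As in Lemma 7, it follows that $d(x^*)=d^*$.

Theorem 2 gives a nonnegative flow $x$ within $\varepsilon$ of an optimal one in $m^{1+o(1)}\log(C/\varepsilon)$ time. Then $d(x)$ is inverse feasible and within $\varepsilon$ of $d^*$. This completes the proof of Theorem 1.

## 6. RELATED LEXICOGRAPHIC PROBLEMS

The other four problems of Table 1 are lexicographic network problems over tensions. When the answer is a vector of node potentials, we fix a root at potential zero and use accuracy $\varepsilon/n$ in Theorem 2. Summing along paths from the root gives accuracy $\varepsilon$ at every node.

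**Minimum balancing.** Given a strongly connected network with costs $c$, we seek reduced costs $c+y$ such that, for every nonempty proper node set, the cheapest entering arc and the cheapest leaving arc have equal cost. These reduced costs are unique (Schneider and Schneider [1991]).

Make all arcs soft, with $b=c$ and unit weights. If the two minima differed for some node set, a small shift of its potentials would raise the smaller minimum and lower only higher levels. So the optimal solution is balanced.

**Lipschitz extension.** Consider a connected undirected graph with edge lengths $l_{ij}\in[1,W]$ and prescribed values at a nonempty set of terminals. We seek the extension $v$ that lexicographically minimizes the slopes $|v_i-v_j|/l_{ij}$, listed in nonincreasing order. For unit lengths, this is the discrete infinity-harmonic extension, which is also the value of the tug-of-war game of Peres et al. [2009].

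Extend the prescribed values by zero to a vector $\hat v$, and write $v=\hat v+\pi$. Discard edges between terminals, and merge the terminals into the root. Replace each remaining edge by two opposite soft arcs of weight $W/l_{ij}$, with $b_{ij}=\hat v_j-\hat v_i=-b_{ji}$. Their levels are plus and minus $W$ times the slope, so the two objectives agree.

**Strict isotonic regression.** We are given an acyclic network, observations $a_i$ and weights $w_i$. Subject to $\pi_i\le\pi_j$ for each arc $(i,j)$, we lexicographically minimize the errors $w_i|\pi_i-a_i|$, listed in nonincreasing order.

Make the given arcs hard, with $b=0$. Add a root $0$ and soft arcs $(0,i)$ and $(i,0)$ of weight $w_i$, with $b_{0i}=-a_i$ and $b_{i0}=a_i$. Their levels are plus and minus the errors.

**The nucleolus of an assignment game.** The players are the nodes of a bipartite graph with positive edge profits $a_{ij}$. Compute a maximum profit matching, which takes $m^{1+o(1)}\log C$ time (van den Brand et al. [2023]). For a payoff vector $p$, the *surplus* of a player is $p_i$, and that of an edge is $p_i+p_j-a_{ij}$.

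The core is the nonempty polytope on which all surpluses are nonnegative and those of matching edges and unmatched players are zero (Shapley and Shubik [1971]). By the theorem of Huberman [1980] on essential coalitions, the nucleolus is the core point that lexicographically maximizes the nondecreasing list of these surpluses.

Put $\pi_i=p_i$ on one side of the graph and $\pi_j=-p_j$ on the other, and add a root. Every surplus is now an integer plus a potential difference. Represent the surpluses by soft arcs of unit weight, and the core conditions by hard arcs.

Each of these four instances has $O(m)$ arcs and an optimal solution. Theorem 2 gives the following.

**Theorem 3.** *Suppose that the costs, terminal values, observations or profits are integers bounded by $C$, that the lengths or weights lie in $[1,m^{O(1)}]$, and that $0<\varepsilon\le1$. Then the minimum-balanced reduced costs, the lexicographically minimal Lipschitz extension, the strict isotonic regression, and the nucleolus of an assignment game can each be computed deterministically, to within $\varepsilon$ in every coordinate, in $m^{1+o(1)}\log(C/\varepsilon)$ time. The computed regression is exactly isotonic, and the computed payoff vector lies in the core.*
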